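\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{De Moivre's method and a cubic mean-field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the mean-field Ising model with three-body coupling $K>0$, two-body
coupling $J\in\R$ and no external field. For fixed $(K,J)$ off the coexistence
curve, Eichelsbacher obtained uniform and non-uniform Berry--Esseen bounds of
order $n^{-1/2}$ for the rescaled magnetization by Stein's method. We give a
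short proof that needs only calculus and Stirling's formula. It replaces the
weight $(1+|z|)^{-1}$ in the non-uniform bound by $e^{-cz^2}$, with constants
depending on $(K,J)$ alone. The same estimates give the corresponding bound on
the coexistence curve, after conditioning on one phase, and in both cases
Cram\'er-type moderate deviations for $0\le z\le n^{1/6}$.

\medskip\noindent
{\bf Mathematics Subject Classifications (2020)}: 60F05, 60F10, 82B20.

\noindent
{\bf Keywords:} non-uniform Berry--Esseen bound, local limit theorem, Laplace's
method, Cram\'er-type moderate deviations, cubic Curie--Weiss model.
\end{abstract}

\maketitle

\section{Introduction}

The oldest proof of a central limit theorem, that of de Moivre and Laplace,
compares each atom of the binomial law with the Gaussian density and adds up the
results; see \cite[Chapter VII]{Feller1}. It does not use independence beyond
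the formula for the atoms. Mean-field Ising models are therefore within its
reach: their spins are dependent, but their magnetization has a binomial law
multiplied by an explicit weight.

Our purpose is to give in this way a short proof of the Berry--Esseen bounds of
Eichelsbacher \cite[Theorem 4.1]{E24} for the \emph{cubic mean-field Ising
model}. For a configuration $s\in\{-1,1\}^n$ write $S_n=s_1+\dots+s_n$ for the
total magnetization and $m_n=S_n/n$ for the magnetization per particle. Given
$K>0$ and $J\in\R$, the model is the probability measure
\begin{equation}\label{BG}
\PP_n(s)=\frac1{Z_n}\exp\Bigl(n\Bigl(\frac K3\,m_n^3+\frac J2\,m_n^2\Bigr)\Bigr),
\end{equation}
where $Z_n$ normalizes.

Setting $K=0$ gives the Curie--Weiss model. Its limit theorems go back to work
such as \cite{EN78}. Stein's method has supplied Berry--Esseen bounds
\cite{CS11,EL10}, Cram\'er-type moderate deviations \cite{CFS13} and rates in the
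local limit theorem \cite{RR15,BRR19}. For $K>0$, Contucci, Mingione and Osabutey
\cite{CMO24} found a curve $J=\gamma(K)$ on which two phases coexist, and proved a
central limit theorem away from it. Their proof, which follows \cite{MSB21},
expands the partition function on a window of width $n^{-1/2+\alpha}$, with a
relative error $\cO(n^{-1/2+3\alpha})$.

The rate $n^{-1/2}$ in the Kolmogorov distance is due to \cite{E24}, as is a
non-uniform bound with the weight $(1+|z|)^{-1}$. The proof builds an
exchangeable pair from the Glauber dynamics and expands its first two conditional
moments. It then applies general theorems of Shao and Zhang \cite{SZ19} and of
Liu, Li, Wang and Chen \cite{LLWC}, for which moments of the rescaled
magnetization have to be controlled. Can and R\"ollin \cite{CR23} combine the
methods of Stein and Laplace to get rates in the Wasserstein distance for a class
of models containing \eqref{BG}, and Can and Dang \cite{CD26} apply their results
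to the cubic model in an external field. For the $p$-spin model, Mukherjee, Liu
and Bhattacharya \cite{MLB24} derive Berry--Esseen bounds from moderate
deviations. They use Stein's method at the Gaussian points, and at the degenerate
points a direct computation in the manner of Can and Pham \cite{CP17}.

The direct computations in \cite{CP17,CMO24,MLB24} are the closest in method to
ours, and the idea of applying Stirling's formula to these models is not new. What
shortens the proof here is that we compare the atoms with the Gaussian density
\emph{on the whole lattice at once}, by means of
\begin{equation}\label{expineq}
|e^{-s}-e^{-t}|\le|s-t|\,e^{-\min(s,t)},\qquad s,t\in\R.
\end{equation}
Inequalities of this kind are familiar from the Fourier proof of the
Berry--Esseen theorem \cite[Chapter XVI]{Feller2}. The resulting error is
$n^{-1/2}$ times a Gaussian function, so one integration gives both the
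normalizing constant and the non-uniform bound. No shrinking window, moment bound
or concentration estimate is needed. The argument does rely on the explicit law
of $S_n$, and the parameters $(K,J)$ are fixed throughout. We do not treat the
sequences of parameters tending to the critical point that are also studied in
\cite{E24}.

Section 2 passes from atoms to distribution functions. Section 3 contains the
facts about the phases that we need. The Berry--Esseen bounds are stated and
proved in Section 4. Section 5, on which nothing else depends, deduces
Cram\'er-type moderate deviations from the same estimates.

\section{Local approach for normal approximation}

Let $g(u)=(2\pi)^{-1/2}e^{-u^2/2}$, and let $\Phi$ be the standard normal
distribution function. We write $\cE(u)$ for any quantity satisfying
\[
|\cE(u)|\le\frac{C}{\sqrt n}\,e^{-cu^2}
\]
with constants $C,c>0$ that depend neither on $n$ nor on $u$. The constants in
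$\cO(\cdot)$ are uniform in the same sense. Halving $c$ and enlarging $C$ shows
that
\begin{equation}\label{rules}
|u|^j\,\cE(u)=\cE(u),\qquad \cE(u+\cO(1))=\cE(u),\qquad
\int_{|u|\ge|z|}|\cE(u)|\,du=\cE(z),
\end{equation}
for fixed $j\ge0$. For the second rule use $(u+t)^2\ge u^2/2-t^2$.

\begin{lemma}\label{sum}
Let $W_n$ take values in a translate $L_n$ of $h_n\Z$, where
$0<h_n=\cO(n^{-1/2})$. Suppose that for each $n$ the probabilities $\PP(W_n=w)$,
$w\in L_n$, are proportional to numbers $q_n(w)\ge0$ with
\[
q_n(w)=g(w)+\cE(w).
\]
Then $\PP(W_n\le z)=\Phi(z)+\cE(z)$ for $z\in\R$.
\end{lemma}

\begin{proof}
Let $\lceil u\rceil$ and $\lfloor u\rfloor$ denote $u$ rounded up and down to
$L_n$. By the mean value theorem and \eqref{rules}, rounding $u$ changes $g(u)$
and $\Phi(u)$ by $\cE(u)$. In particular $q_n(\lceil u\rceil)=g(u)+\cE(u)$, and
therefore
\[
M_n:=h_n\sum_{w\in L_n}q_n(w)=\int_\R q_n(\lceil u\rceil)\,du=1+\cO(n^{-1/2}).
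\]
Every $M_n$ is positive, so $1/M_n=1+\cO(n^{-1/2})$ as well. Thus the histogram
of $W_n$ satisfies
\begin{equation}\label{hist}
f_n(u):=\frac{\PP(W_n=\lceil u\rceil)}{h_n}
=\frac{q_n(\lceil u\rceil)}{M_n}=g(u)+\cE(u).
\end{equation}
Both $f_n$ and $g$ are probability densities, so for $z\in L_n$
\[
\PP(W_n\le z)-\Phi(z)=\int_{-\infty}^z(f_n-g)=-\int_z^\infty(f_n-g).
\]
This is $\cE(z)$ by \eqref{rules}: use the first integral if $z\le0$ and the
second if $z>0$. Replacing a general $z$ by $\lfloor z\rfloor$ leaves
$\PP(W_n\le z)$ unchanged and changes $\Phi(z)$ by $\cE(z)$.
\end{proof}

\section{Facts on the phases of the cubic mean-field model}

For $x\in[-1,1]$ put, with $0\log0=0$,
\[
I(x)=\frac{1-x}2\log\frac{1-x}2+\frac{1+x}2\log\frac{1+x}2,\qquad
\phi(x)=I(x)-\frac K3x^3-\frac J2x^2 .
\]
The \emph{phases} of the model are the global minimizers of $\phi$. For each $K>0$
there is one value $J=\gamma(K)$ with two phases, and for every other $J$ the
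phase is unique \cite[Proposition 2.2]{CMO24}. This defines the coexistence curve
$\gamma$. The next lemma is also known from \cite{CMO24}, where the sign of
$\phi^{(4)}$ is used too. We include short proofs of both facts.

\begin{lemma}\label{nondeg}
Let $K>0$ and $J\in\R$. Every phase $m$ lies in $(-1,1)$ and satisfies
$\phi'(m)=0$ and $\phi''(m)>0$.
\end{lemma}

\begin{proof}
Since $\phi'(x)=\operatorname{artanh}x-Kx^2-Jx\to\pm\infty$ as $x\to\pm1$, the
point $m$ is interior, so $\phi'(m)=0$ and $\phi''(m)\ge0$. We have
$\phi^{(4)}(x)=(2+6x^2)(1-x^2)^{-3}>0$. By Rolle's theorem $\phi'$ has at most
three zeros, counted with multiplicity, and $0$ is one of them. If $\phi''(m)=0$,
minimality forces $\phi'''(m)=0$. Then $m$ is a triple zero of $\phi'$, hence
$m=0$. This contradicts $\phi'''(0)=-2K$.
\end{proof}

\begin{remark}
The same count of zeros identifies $\gamma$. No phase is negative, because
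$\phi(-x)>\phi(x)$ for $x>0$. At most one is positive, since two positive phases,
a maximum between them and the origin would be four zeros of $\phi'$. Write
$\phi(x)-\phi(0)=\frac{x^2}2(G(x)-J)$, where
$G(x)=2(I(x)-I(0))/x^2-2Kx/3$. As $G(x)=1-2Kx/3+\cO(x^2)$, the minimum of $G$ on
$(0,1]$ is attained. If $J<\min G$, the only phase is $0$. If $J>\min G$, the only
phase is positive. If $J=\min G$, there is one of each kind. So
$\gamma(K)=\min_{(0,1]}G$.
\end{remark}

\section{Uniform and non-uniform Berry--Esseen bounds for the cubic mean-field model}

Given a phase $m$, we rescale the magnetization as in \cite{E24}:
\begin{equation}\label{defW}
W_n:=\frac{S_n-nm}{\sqrt{n/\phi''(m)}}=\sqrt{n\phi''(m)}\,(m_n-m).
\end{equation}

\begin{theorem}[Berry--Esseen bounds for the magnetization]\label{BE}
Let $K>0$ and $J\ne\gamma(K)$, and let $m$ be the unique phase. There are
$C,c>0$, depending only on $(K,J)$, such that for all $n\ge1$ and $z\in\R$
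\begin{equation}\label{main}
\bigl|\PP_n(W_n\le z)-\Phi(z)\bigr|\le\frac C{\sqrt n}\,e^{-cz^2}.
\end{equation}
In particular, with a constant $C'=C'(K,J)$,
\[
\sup_{z\in\R}\bigl|\PP_n(W_n\le z)-\Phi(z)\bigr|\le\frac{C'}{\sqrt n}
\quad\text{and}\quad
\bigl|\PP_n(W_n\le z)-\Phi(z)\bigr|\le\frac{C'}{(1+|z|)\sqrt n}.
\]
\end{theorem}

\begin{remark}
The last two inequalities are the assertions of \cite[Theorem 4.1]{E24}, where the
constant in the second one may also depend on $\E W_n^2$.
\end{remark}

On the coexistence curve we obtain a non-uniform version of
\cite[Theorem 4.2]{E24}.

\begin{theorem}[Conditional Berry--Esseen bounds]\label{condBE}
Let $K>0$ and $J=\gamma(K)$. Let $m$ be one of the two phases, and let
$A\subset[-1,1]$ be a neighborhood of $m$ whose closure does not contain the other
one. Then \eqref{main} holds with $\PP_n(\,\cdot\mid m_n\in A)$ in place of
$\PP_n$, for all $n$ with $\PP_n(m_n\in A)>0$. The constants depend only on $K$
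and $A$.
\end{theorem}

We will use Stirling's formula in the form
$j!=\sqrt{2\pi j}\,(j/e)^j\,e^{\theta_j}$ with $0<\theta_j<1/(12j)$ for $j\ge1$;
see \cite[Section II.9]{Feller1}.

\begin{proof}[Proof of Theorem \ref{BE}]
For $k\in\Z$ put $x=2k/n-1$ and $w=\sqrt{n\phi''(m)}\,(x-m)$. The points $w$ form
a lattice $L_n$ of span $h_n=2\sqrt{\phi''(m)/n}$. For $0\le k\le n$ define
\[
a_n(x):=\sqrt{\frac{\pi n(1-m^2)}2}\,\binom nk e^{nI(x)},\qquad
r(x):=\frac{\phi(x)-\phi(m)}{\frac12\phi''(m)(x-m)^2},
\]
where $r$ is regarded as a function on $[-1,1]$ with $r(m):=1$. For $|x|>1$ set
$a_n(x):=0$ and $r(x):=1$. Exactly $\binom nk$ configurations have $m_n=x$, and
$n(\phi(x)-\phi(m))=r(x)w^2/2$ for $|x|\le1$. So by \eqref{BG}, $\PP_n(W_n=w)$ is
proportional to
\begin{equation}\label{atoms}
q_n(w):=(2\pi)^{-1/2}\,a_n(x)\,e^{-r(x)w^2/2}.
\end{equation}
We show that $r$ and $a_n$ may both be replaced by $1$.

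By Taylor's formula $r(x)=1+\cO(|x-m|)$ near $m$. Hence $r$ is continuous on
$[-1,1]$, and it is positive there because $m$ is the only global minimizer. By
compactness there is $\kappa\in(0,1]$ such that, for all $w\in L_n$,
\begin{equation}\label{r}
r(x)\ge\kappa\qquad\text{and}\qquad r(x)-1=\cO(|x-m|)=\cO\bigl(|w|/\sqrt n\bigr).
\end{equation}

Next, let $\delta=(1-|m|)/2$. For $0\le k\le n$ the number
$\binom nke^{nI(x)}=\binom nk(\frac kn)^k(1-\frac kn)^{n-k}$ is a binomial
probability. If $|x-m|\le\delta$, then $k$ and $n-k$ are at least $\delta n/2$,
and Stirling's formula gives
\[
a_n(x)=\sqrt{\frac{1-m^2}{1-x^2}}\;e^{\theta_n-\theta_k-\theta_{n-k}}
=1+\cO\Bigl(|x-m|+\frac1n\Bigr).
\]
If $|x-m|>\delta$, then $w^2\ge\delta^2\phi''(m)\,n$, while $a_n(x)=\cO(\sqrt n)$
because a probability is at most $1$. In both cases
\begin{equation}\label{a}
a_n(x)-1=\cO\bigl((1+w^2)/\sqrt n\bigr).
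\end{equation}

Now \eqref{expineq}, \eqref{r} and \eqref{a} give, for all $w\in L_n$,
\begin{align*}
|q_n(w)-g(w)|
&\le\Bigl(|a_n(x)-1|+|r(x)-1|\,\frac{w^2}2\Bigr)e^{-\kappa w^2/2}\\
&=\cO\Bigl(\frac{1+|w|^3}{\sqrt n}\Bigr)e^{-\kappa w^2/2}=\cE(w).
\end{align*}
Lemma \ref{sum} yields \eqref{main}. The other two bounds follow since
$(1+|z|)e^{-cz^2}$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{condBE}]
Repeat the preceding proof with $a_n(x):=0$ and $r(x):=1$ for $x\notin A$, and
with $\delta$ so small that in addition $[m-\delta,m+\delta]\subset A$. The
conditional probabilities are then proportional to \eqref{atoms}. The quotient
defining $r$ is continuous and positive on the closure of $A$, so \eqref{r} still
holds. The rest is unchanged.
\end{proof}

\begin{remark}
By \eqref{hist} we have also proved the local limit theorem
$\PP_n(W_n=w)/h_n=g(w)+\cE(w)$, $w\in L_n$, in the setting of Theorem \ref{BE}.
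For large $n$ the law of $W_n$ thus has an atom of mass at least $h_n/3$, so the
order $n^{-1/2}$ in \eqref{main} is optimal.
\end{remark}

\begin{remark}
The proof of Theorem \ref{BE} applies to any measure on $\{-1,1\}^n$ proportional
to $e^{nF(m_n)}$ with $F\in C^3[-1,1]$, provided that $\phi=I-F$ has a unique
global minimizer $m$ and $\phi''(m)>0$. This includes the case $K=0$, $J<1$.
\end{remark}

\section{Cram\'er-type moderate deviations for the cubic mean-field model}

Dividing \eqref{atoms} by $g(w)$, instead of subtracting, recovers
\cite[Theorem 6.1]{E24}.

\begin{theorem}[Cram\'er-type moderate deviations]\label{Cramer}
Under the assumptions of Theorem \ref{BE},
\[
\frac{\PP_n(W_n>z)}{1-\Phi(z)}=1+\cO\Bigl(\frac{1+z^3}{\sqrt n}\Bigr)
\qquad\text{for }0\le z\le n^{1/6}.
\]
Under the assumptions of Theorem \ref{condBE} the same holds for
$\PP_n(\,\cdot\mid m_n\in A)$.
\end{theorem}

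\begin{proof}
The argument is the same in both cases. By \eqref{hist} and \eqref{rules} there
are $C,c>0$ with $\int_t^\infty|f_n-g|\le Cn^{-1/2}e^{-ct^2}$ for $t\ge0$. Fix
$B\ge1$ with $cB^2\ge1/2$, and put $T=Bn^{1/6}$. Let $0\le u\le T$ and
$w=\lceil u\rceil$. Then \eqref{atoms}, \eqref{r} and \eqref{a} give
\[
\frac{f_n(u)}{g(u)}
=\frac{a_n(x)}{M_n}\exp\Bigl(\frac{(1-r(x))w^2+(u^2-w^2)}2\Bigr)
=1+\cO\Bigl(\frac{1+u^3}{\sqrt n}\Bigr),
\]
because the exponent is $\cO((1+u^3)/\sqrt n)$ and hence bounded. For
$0\le z\le n^{1/6}$ write
\[
\PP_n(W_n>z)-(1-\Phi(z))
=\int_{\lfloor z\rfloor}^z f_n+\int_z^T(f_n-g)+\int_T^\infty(f_n-g).
\]
The first term is at most $h_nf_n(z)=\cO(g(z)/\sqrt n)$. The third is
$\cO(g(z)/\sqrt n)$ too, since $cT^2\ge z^2/2$. The second is bounded by a
constant times
\[
\frac1{\sqrt n}\int_z^\infty(1+u^3)g(u)\,du
=\frac{1-\Phi(z)+(z^2+2)g(z)}{\sqrt n}.
\]
It remains to use $g(z)\le(1+z)(1-\Phi(z))$, which follows by integrating
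$-\bigl(g(u)/(1+u)\bigr)'\le g(u)$ over $[z,\infty)$.
\end{proof}

\end{document}
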